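# Frequency Disorder Changes the Barrier Exponents of a Single-Pattern Higher-Order Kuramoto Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kuramoto network with pairwise coupling $J$ and four-body coupling $K$ can hold a stored pattern in coexistence with incoherence. Nägerl and Berloff computed the barriers between these states for identical oscillators with thermal noise. Here we bound the barriers for noiseless oscillators with Lorentzian frequencies and one stored pattern, where no equilibrium free energy is available. We draw the $N$ phases independently from one stationary state and define the barrier as the exponential rate in $N$ of the probability of a transition by time $T$, with $N\to\infty$ before $T\to\infty$. Let $r_-<r_+$ be the unstable and stable overlaps. For bounded $K/J$, the barrier out of incoherence has order exactly $r_-^3$ throughout the bistable strip. The retention barrier is at least of order $r_+(r_+-r_-)^2$, and we construct initial data that attain this order when $r_+-r_-$ is small. The thermal exponents $3$, $2$ and $3/2$ at the onset of bistability, the incoherent spinodal and the fold therefore become $3/2$, $3/2$ and $1$. At the fold we also obtain the exact leading constant, which involves an integral of the dilogarithm. The lower bounds assume neither the Ott–Antonsen form for the fluctuations nor a Gaussian closure. They concern transition probabilities and do not give mean lifetimes at fixed $N$.

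## I. Introduction

An associative memory should keep a retrieved pattern, and it should not produce one without a cue. In a mean-field network of $N$ units both failures have probabilities of the form $e^{-NB}$. The barrier $B$ determines how large a reliable network must be.

Nägerl and Berloff [1] studied a Hebbian Kuramoto memory with coupling ratio $C=K/J$ under two kinds of disorder. With thermal noise, one pattern can coexist with incoherence when $C>3$. They computed both free-energy barriers and found the leading value $(C-3)^3/1800$ at coexistence near the tricritical point. With Lorentzian frequencies and no noise, the Ott–Antonsen (OA) reduction [2,3] gives bistability for $C>6$. The barriers of this second model were left undetermined. We ask how far the thermal barrier laws can be improved by replacing noise with frequency disorder.

Transitions in finite deterministic populations have been studied by simulation and by stochastic approximation. Suman and Jalan [4] measured exit times in a three-body model with the same amplitude equation. Finite-size fluctuations have been modeled as white noise acting on the order parameter [5] and as a correlated Gaussian process [6], and reduced stochastic models have been used to estimate switching times [7]. Rigorous work establishes the stability of stationary states and attraction to the OA manifold under regularity assumptions [8–10]. To our knowledge, no bounds of the correct order were known for either barrier.

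We prove such bounds and find that the barriers vanish much more slowly than a white-noise description predicts. Thermal noise is continually renewed, so it can push the overlap uphill over a long time. In the noiseless model all randomness lies in the initial phases. The fluctuating work done by one oscillator then has bounded variance, however long one waits. Only oscillators whose frequencies are at most comparable to the mean field contribute appreciably.

The proof uses the Möbius structure of sinusoidally coupled oscillators [11] and the Lebedev–Milin inequality [12]. It also uses two ideas of Dietert [8]. The norm in Lemma 1 is dual to the one in his energy method, and Lemma 4 is a form of his domain-of-dependence argument. The work balance in Lemma 2 is the step that produces the new exponents.

Section II defines the barriers and states the results. Section III proves the lower bounds, and Sec. IV constructs initial data that attain them. Section V treats the fold and strong coupling.

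## II. Higher-order Kuramoto model with frequency disorder

### A. Stationary states

With one binary pattern, a gauge rotation makes all Hebbian weights equal to one. The deterministic model of Ref. [1] becomes

$$
\dot\theta_j=\omega_j+\operatorname{Im}\big(he^{-i\theta_j}\big),\qquad h=\kappa(|z|^2)\,z,\qquad z=\frac1N\sum_{j=1}^Ne^{i\theta_j},\tag{1}
$$

where $\kappa(q)=J+Kq/6$. We write $h_{\max}=\kappa(1)$. The frequencies are nonrandom, and their empirical distribution converges weakly to $g(\omega)=1/[\pi(1+\omega^2)]$. This covers quantile sampling and almost every independent sample. A Lorentzian of width $\Delta$ is recovered by replacing $J,K$ with $J/\Delta,K/\Delta$.

The OA equation is $\dot y=F(y)$, with

$$
F(y)=-y+\tfrac12\kappa(|y|^2)(1-|y|^2)y=-\tfrac K{12}\,y\,(|y|^2-r_-^2)(|y|^2-r_+^2).\tag{2}
$$

We work in the *bistable strip* $C>6$, $J_{\rm SN}<J<2$, where

$$
J_{\rm SN}=\frac{48C}{(C+6)^2},\qquad r_\pm^2=\frac{C-6\pm(C+6)\sqrt{1-J_{\rm SN}/J}}{2C}.\tag{3}
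$$

The stable overlaps are $\rho=0$ and $\rho=r_+$, with field $h_*=\kappa(\rho^2)\rho$.

Let $p_\omega$ be the stationary phase distribution at frequency $\omega$. For $\rho=0$ it is uniform. For $\rho=r_+$ it is the point mass at $\arcsin(\omega/h_*)$ when $|\omega|\le h_*$, and otherwise has density proportional to $|\omega-h_*\sin\theta|^{-1}$.

We need the standard description of these laws in the variable $w=e^{i\theta}$. For $\rho=0$ put $\alpha(\omega)=0$. For $\rho=r_+$ and $\operatorname{Im}\omega>0$, let $\alpha(\omega)$ be the root of $h_*(\alpha^2-1)=2i\omega\alpha$ in the unit disk. There is exactly one, since the roots have product $-1$ and neither has modulus one. In both cases $\alpha$ is holomorphic, extends continuously to the real axis, and satisfies $\alpha(i)=\rho$.

The law $p_\omega$ is harmonic measure seen from $\alpha(\omega)$. When $|\alpha|<1$, its density is proportional to $|1-\bar\alpha w|^{-2}$, and it is the law of

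$$
w=Q_\omega(u)=\frac{u+\alpha}{1+\bar\alpha u},\qquad u\text{ uniform on the circle}.\tag{4}
$$

### B. Directional barriers

Draw the phases $\theta_j(0)$ independently from $p_{\omega_j}$. Starting from $\rho=0$ and $\rho=r_+$, respectively, consider the events

$$
E_{0\to m}(T)=\Big\{\max_{t\le T}|z|>\frac{r_-+r_+}2\Big\},\qquad E_{m\to0}(T)=\Big\{\min_{t\le T}|z|<\frac{r_-}2\Big\}.\tag{5}
$$

For each direction define

$$
\mathcal B=\lim_{T\to\infty}\ \lim_{N\to\infty}-\frac1N\ln\mathbb P\big(E(T)\big).\tag{6}
$$

The inner limit may be read as either a lower or an upper limit, and every statement below holds for both. The outer limit exists by monotonicity. For Langevin dynamics this order of limits defines the quasipotential, which is the dynamical meaning of a free-energy barrier [13].

Fix $C_{\max}>6$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $C_{\max}$ unless stated otherwise.

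**Theorem 1.** *Throughout the part of the bistable strip with $C\le C_{\max}$,*

$$
\mathcal B_{0\to m}\asymp r_-^3,\tag{7}
$$

$$
\mathcal B_{m\to0}\gtrsim r_+(r_+-r_-)^2.\tag{8}
$$

*There is $d_0=d_0(C_{\max})>0$ such that Eq. (8) holds with $\asymp$ whenever $r_+-r_-\le d_0$.*

**Theorem 2.** *For fixed $C>6$, as $J\downarrow J_{\rm SN}$,*

$$
\mathcal B_{m\to0}=(1+o(1))\,\frac{(C+6)^2}{9(C-2)^2\,\mathcal L}\Big(1-\frac{J_{\rm SN}}J\Big).\tag{9}
$$

*Here $h_f=2\sqrt{2C(C-6)}/(C+6)$ is the field at the fold, $\operatorname{Li}_2(x)=\sum_{n\ge1}x^n/n^2$, and*

$$
\mathcal L=\frac{4h_f}\pi\int_0^1\frac{(1-u^2)\operatorname{Li}_2(u^2)}{4u^2+h_f^2(1+u^2)^2}\,du.\tag{10}
$$

The upper bound matching Eq. (8) needs some restriction. Section V B shows that $\mathcal B_{m\to0}=\infty$ in the strip when $K\ge240$.

The identities $r_-^2+r_+^2=1-6/C$ and $r_-^2r_+^2=6(2-J)/K$ give the following comparison. The thermal column follows from the free energy of Ref. [1], with $x=\beta J$.

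| Regime | Thermal noise | Frequency disorder |
|---|---|---|
| Onset of bistability, both barriers, at a fixed ratio of unstable to stable overlap | $(C-3)^3$ | $(C-6)^{3/2}$ |
| Incoherent spinodal at fixed $C$, direction $0\to m$ | $(2-x)^2$ | $(2-J)^{3/2}$ |
| Nondegenerate fold at fixed $C$, direction $m\to0$ | $(x-x_{\rm SN})^{3/2}$ | $J-J_{\rm SN}$ |

Adding nondegenerate white noise of amplitude $N^{-1/2}$ to Eq. (2) would give barriers of order $\int|F|\,dr$, namely $r_-^4r_+^2$ and $(r_+^2-r_-^2)^3$. These have the thermal exponents, so no such closure reproduces the rates in Eq. (6).

### C. Entropy formulation

For a given field $h(t)$, each oscillator obeys

$$
\dot w=i\omega w+\tfrac12(h-\bar hw^2).\tag{11}
$$

Let $M^\omega_{t',t}$ be the flow from time $t'$ to time $t\ge t'$, and put $M_t^\omega=M^\omega_{0,t}$. A probability measure $f$ on pairs $(\omega,w)$ defines a mean-field solution through $z(t)=\int M_t^\omega(w)\,df$ and $h=\kappa(|z|^2)z$. Empirical measures give the solutions of Eq. (1).

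For fields bounded by $h_{\max}$, replacing $h$ by $\tilde h$ changes $M_t^\omega$ on the circle by at most $e^{h_{\max}t}\int_0^t|h-\tilde h|$, uniformly in $\omega$. Picard iteration and Gronwall's inequality therefore give a unique solution. They also show that $f\mapsto z$ is continuous from the weak topology to the uniform topology on $[0,T]$.

We use the Sanov-type theorem of Dawson and Gärtner [14, Theorem 3.5]. If $\omega\mapsto p_\omega$ is weakly continuous and the empirical frequency law converges to $g$, the empirical measure of the pairs $(\omega_j,w_j(0))$ satisfies a large-deviation principle with speed $N$. For $f=g(\omega)\,d\omega\,f_\omega(dw)$ the rate is

$$
\mathcal H=\int g(\omega)\,\mathcal H_\omega\,d\omega,\qquad \mathcal H_\omega=\int\ln\frac{df_\omega}{dp_\omega}\,df_\omega,\tag{12}
$$

with $\mathcal H_\omega=\infty$ unless $f_\omega\ll p_\omega$. Other frequency marginals have infinite rate.

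It follows that $\mathcal B$ is at least the infimum of $\mathcal H$ over solutions that reach the threshold in Eq. (5) at some time. It is at most the entropy of any solution that passes the threshold strictly. From now on $\mathcal H<\infty$, so $f_\omega=p_\omega$ for almost every initially locked frequency.

## III. Lower bounds on the barriers

### A. Deviation from the Ott–Antonsen dynamics

Equation (11) is a Riccati equation, so its flow maps are Möbius transformations. For real $\omega$ they are automorphisms of the disk. For $\operatorname{Im}\omega\ge0$ they map the closed disk into itself and depend holomorphically on $\omega$. Their derivatives in $w$ are

$$
(M^\omega_{t',t})'(w)=\exp\Big[i\omega(t-t')-\int_{t'}^t\bar h(t'')M^\omega_{t',t''}(w)\,dt''\Big].\tag{13}
$$

We will use the Poisson formula for the upper half-plane. If $\Psi$ is bounded and holomorphic there and continuous up to the real axis, then $\int g\Psi\,d\omega=\Psi(i)$ and $\sup|\Psi|=\sup_{\mathbb R}|\Psi|$.

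Let $h(t)$ be the field generated by $f$, and transport the *unperturbed* law $p$ by this same field. Its overlap is

$$
y(t)=\int g(\omega)M_t^\omega(\alpha(\omega))\,d\omega=M_t^i(\rho),\qquad\text{so that}\qquad \dot y=-y+\tfrac12(h-\bar hy^2).\tag{14}
$$

For an observable $\Psi(\omega,w)$ write

$$
\langle\Psi\rangle_t=\int g(\omega)\int\Psi\big(\omega,M_t^\omega(w)\big)\,(f_\omega-p_\omega)(dw)\,d\omega.\tag{15}
$$

The deviation of the true overlap from $y$ is $\zeta=z-y=\langle w\rangle_t$.

A smooth real function on the circle can be written as $\phi=\hat\phi_0+2\operatorname{Re}\phi^+$, with $\phi^+=\sum_{n\ge1}\hat\phi_nw^n$. Its Dirichlet seminorm is given by

$$
\|\phi\|^2=\sum_{n\ge1}n|\hat\phi_n|^2=\frac1\pi\int_{|w|<1}|(\phi^+)'|^2\,dA.
$$

This seminorm and its inner product are invariant under automorphisms of the disk. A trigonometric polynomial of degree $n$ has $\|\phi\|\le\sqrt n\sup|\phi|$.

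The first Lebedev–Milin inequality [12] states that $\ln\int e^{\phi-\hat\phi_0}\,d\theta/2\pi\le\|\phi\|^2$. By Eq. (4), it also holds with $p_\omega$ in place of the uniform law. Apply the entropy inequality

$$
(f_\omega-p_\omega)(\phi)\le\mathcal H_\omega+\ln p_\omega\big(e^{\phi-p_\omega(\phi)}\big)\tag{16}
$$

to $\lambda\phi$ and optimize over $\lambda$. This gives

$$
|(f_\omega-p_\omega)(\phi)|\le2\sqrt{\mathcal H_\omega}\,\|\phi\|.\tag{17}
$$

**Lemma 1.** *Let $I$ be a compact time interval, and let $\phi_t$ be a continuous family of real trigonometric polynomials of bounded degree. For any real measurable $v(\omega)$ with $|v|\le1$,*

$$
\Big|\int_I\langle v\phi_t\rangle_t\,dt\Big|^2\le8\mathcal H\int_I\|\phi_t\|^2\,dt.\tag{18}
$$

*Proof.* Put $\Phi_\omega=\int_I\phi_t\circ M_t^\omega\,dt$. By invariance, $\|\Phi_\omega\|^2=2\operatorname{Re}\iint_{t'<t}\gamma_{t',t}(\omega)\,dt'dt$, where

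$$
\gamma_{t',t}(\omega)=\frac1\pi\int_{|w|<1}(\phi_t^+\circ M^\omega_{t',t})'\ \overline{(\phi_{t'}^+)'}\,dA.
$$

By Eq. (13), $e^{-i\omega(t-t')}\gamma_{t',t}(\omega)$ is bounded and holomorphic in the upper half-plane. On the real axis its modulus is at most $\|\phi_t\|\|\phi_{t'}\|$. Hence

$$
\Big|\int g\,\gamma_{t',t}\,d\omega\Big|=|\gamma_{t',t}(i)|\le e^{-(t-t')}\|\phi_t\|\|\phi_{t'}\|.
$$

Since $\int_{\mathbb R}e^{-|t|}dt=2$, we obtain $\int g\|\Phi_\omega\|^2d\omega\le2\int_I\|\phi_t\|^2dt$. Apply Eq. (17) to $\Phi_\omega$ and use the Cauchy–Schwarz inequality in $\omega$. ∎

The function $\phi_t=\operatorname{Re}(\bar\zeta(t)w)$ has seminorm $|\zeta|/2$. Equations (17) and (18) therefore give

$$
\sup_t|\zeta|^2\le\mathcal H,\qquad\int_0^\infty|\zeta|^2dt\le2\mathcal H.\tag{19}
$$

Multiplying a general $\phi_t$ by the number $\langle v\phi_t\rangle_t$ in Eq. (18) gives

$$
\int_I\langle v\phi_t\rangle_t^2\,dt\le8\mathcal H\sup_{t\in I}\|\phi_t\|^2.\tag{20}
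$$

Let $k=\kappa(|y|^2)y$ be the field associated with $y$. Then $|h-k|\lesssim|\zeta|$ and $|\dot k|\lesssim|\dot y|$, and Eq. (14) reads $\dot y=F(y)+O(|\zeta|)$. With $V(y)=-\int_0^{|y|}F(r)\,dr$, it follows that $\dot V\le-\frac12|\dot y|^2+O(|\zeta|^2)$. Thus

$$
\int_{t_1}^{t_2}|\dot y|^2dt\le2V(y(t_1))-2V(y(t_2))+O(\mathcal H).\tag{21}
$$

In particular, $\zeta$ and $F(y)$ are square integrable. Both are uniformly continuous, because $y$ is Lipschitz and $|z(t+\tau)-z(t)|\le\int g\min\{2,(|\omega|+h_{\max})\tau\}\,d\omega$. They therefore tend to zero. Consequently $|y|$ and $|z|$ have a common limit in $\{0,r_-,r_+\}$.

### B. Work done against the drift

The square-integral bound in Eq. (19) alone gives only barriers of the white-noise order. To improve on it we estimate the work $\int\operatorname{Re}(\bar k\zeta)\,dt$.

Put $q=|y|^2$. Equation (14) gives $\dot q=-2q+(1-q)\operatorname{Re}(\bar yh)$. The bound $q\le h_{\max}/(2+h_{\max})$ holds initially because $\rho$ is stationary, and this equation preserves it. Expanding in $\zeta$ gives

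$$
\operatorname{Re}(\bar yh)=\kappa(q)q+(J+Kq/2)\operatorname{Re}(\bar y\zeta)+O(|\zeta|^2).
$$

Define $S$ and $G$ by $S(0)=0$ and

$$
S'(q)=\frac{\kappa(q)}{(1-q)(J+Kq/2)},\qquad G(q)=2\sqrt q\,F(\sqrt q)\,S'(q).
$$

Along the solution $1/3\le S'\lesssim1$, and

$$
\frac d{dt}S(q)=G(q)+\operatorname{Re}(\bar k\zeta)+O(|\zeta|^2).\tag{22}
$$

**Lemma 2.** *Let $0<L\le2h_{\max}$ and $0<\vartheta<1$. Suppose that $|k|\le\vartheta L$ on $I=[t_1,t_2]$. Put $\mu_L=\int_{h_*<|\omega|\le L}g\,d\omega$ and*

$$
\psi(t)=\Big\langle\mathbf 1_{|\omega|>L}\ln\Big(1+\frac{\operatorname{Im}(k\bar w)}\omega\Big)\Big\rangle_t.\tag{23}
$$

*Then*

$$
\sup_I|\psi|\lesssim_\vartheta\sqrt{L\mathcal H},\qquad\int_I\psi^2dt\lesssim_\vartheta\mathcal H,\tag{24}
$$

*and*

$$
\big[S(q)+\psi\big]_{t_1}^{t_2}=\int_IG(q)\,dt+O\big(\sqrt{\mu_L\mathcal H}\big)+O_\vartheta\Big(\frac{\mathcal H+\sqrt{\mathcal H}\,\|\dot y\|_{L^2(I)}}L\Big).\tag{25}
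$$

*No constant depends on the length of $I$.*

*Proof.* Write $k\bar w=c+ib$, so that $\operatorname{Re}(\bar k\zeta)=\langle c\rangle_t$. Expanding the logarithm gives

$$
\psi=\sum_{n\ge1}\frac{(-1)^{n-1}}n\Big\langle\mathbf 1_{|\omega|>L}\,(L/\omega)^n\,(b/L)^n\Big\rangle_t,\qquad\|(b/L)^n\|\le\sqrt n\,\vartheta^n.
$$

The first bound in Eq. (24) follows from Eq. (17), the Cauchy–Schwarz inequality, and $\int_{|\omega|>L}g\,(L/\omega)^2d\omega\le2L/\pi$. The second follows from Eq. (20) and the triangle inequality.

To prove Eq. (25), integrate Eq. (22). Its last term contributes $O(\mathcal H)$. We split $\int_I\langle c\rangle_t\,dt$ at $|\omega|=L$.

*Slow oscillators.* Replacing $k$ by $h$ in $\int_I\langle\mathbf 1_{|\omega|\le L}\,c\rangle_t\,dt$ costs $O(\mathcal H)$, by Eqs. (18) and (19). By Eq. (13), the work along one trajectory is then

$$
\int_I\operatorname{Re}\big(\bar hM_t^\omega(w)\big)\,dt=\ln|(M^\omega_{t_1})'(w)|-\ln|(M^\omega_{t_2})'(w)|.
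$$

Only frequencies with $|\omega|>h_*$ contribute. For these, substitute $w=Q_\omega(u)$. Since $M_t^\omega\circ Q_\omega$ is an automorphism of the disk, the work equals

$$
\text{const}+\ln|1-\sigma_2u|^2-\ln|1-\sigma_1u|^2,\qquad|\sigma_1|,|\sigma_2|<1.
$$

Each logarithm has mean zero for uniform $u$. For $|\lambda|\le1/4$ and $n\ge1$ we have $|\binom\lambda n|\lesssim|\lambda|n^{-3/4}$. Hence, uniformly in $|\sigma|<1$,

$$
\mathbb E\,|1-\sigma u|^{2\lambda}=\sum_{n\ge0}\binom\lambda n^2|\sigma|^{2n}=1+O(\lambda^2).
$$

Use Eq. (16) with $|\lambda|=\min\{1/4,\sqrt{\mathcal H_\omega}\}$. The mean work under $f_\omega$ differs from that under $p_\omega$ by $O(\sqrt{\mathcal H_\omega}+\mathcal H_\omega)$. After integration in $\omega$, the slow oscillators contribute $O(\sqrt{\mu_L\mathcal H}+\mathcal H)$.

*Fast oscillators.* Along a trajectory, $\dot b=\operatorname{Im}(\dot k\bar w)-c\,\dot\theta$ and $\dot\theta=\omega+b+\operatorname{Im}((h-k)\bar w)$. For $|\omega|>L$ this gives

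$$
c=-\frac d{dt}\ln\Big(1+\frac b\omega\Big)+\frac R{\omega+b},\qquad R=\operatorname{Im}(\dot k\bar w)-c\operatorname{Im}\big((h-k)\bar w\big).
$$

The derivative contributes $\psi(t_1)-\psi(t_2)$. For the remainder write

$$
\frac R{\omega+b}=\frac1L\sum_{n\ge0}(-1)^n(L/\omega)^{n+1}R\,(b/L)^n,
$$

where $\|R\,(b/L)^n\|\lesssim\sqrt{n+2}\,\vartheta^n(|\dot y|+|\zeta|)$. Apply Lemma 1 to each term and sum. The result is the last error in Eq. (25). This error also absorbs the $O(\mathcal H)$ terms, because $L\lesssim1$. ∎

### C. Entropy cost of a crossing

**Lemma 3.** *Suppose that $|y|$ moves from $\rho_1$ to $\rho_2\ne\rho_1$ against the drift, meaning that $(\rho_2-\rho_1)F(r)\le0$ for all $r$ between them. Then*

$$
\mathcal H\gtrsim\max(\rho_1,\rho_2)\,(\rho_1-\rho_2)^2.
$$

*Proof.* Put $a=\max(\rho_1,\rho_2)$ and $d=|\rho_1-\rho_2|$. Choose an interval $I$ on which $|y|$ goes from $\rho_1$ to $\rho_2$ and stays between them. Then $V(y(t_2))\ge V(y(t_1))$, so Eq. (21) gives $\|\dot y\|_{L^2(I)}^2\lesssim\mathcal H$.

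Apply Lemma 2 with $L=2h_{\max}a$ and $\vartheta=1/2$. The change of $S$ has modulus at least $ad/3$, and $\int_IG\,dt$ opposes it. Since $\mu_L\lesssim a$,

$$
ad\lesssim\sqrt{a\mathcal H}+\mathcal H/a.
$$

Thus $\mathcal H\gtrsim\min\{ad^2,a^2d\}=ad^2$. ∎

This proves the lower bounds in Theorem 1. In either direction, a solution that reaches the threshold in Eq. (5) has $|z|$ at or beyond $r_-$ at some time. Put $d=|\rho-r_-|$. If $\mathcal H\ge d^2/4$, the claimed bound already holds. Otherwise $|\zeta|<d/2$ by Eq. (19), so $|y|$ has moved a distance $d/2$ from $\rho$ against the drift. Lemma 3 gives $\mathcal H\gtrsim r_-^3$ for $\rho=0$, and $\mathcal H\gtrsim r_+(r_+-r_-)^2$ for $\rho=r_+$.

## IV. Initial data that attain the bounds

We construct perturbations that displace $y$ in a single short pulse. Set $a=d=r_-$ when $\rho=0$. Set $a=r_+$ and $d=r_+-r_-$ when $\rho=r_+$. In both cases the aim is a transition with $\mathcal H\lesssim ad^2$.

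### A. A pulse with a uniformly decaying tail

Fix a Schwartz function $\chi$ such that $\hat\chi(\tau)=\int\chi(\nu)e^{i\nu\tau}d\nu$ is real and $\int_0^\infty\hat\chi\,d\tau=1$. For $\rho=0$, take $\hat\chi$ supported in $[0,1]$. For $\rho=r_+$, take $\chi(\nu)=-i\nu\chi_0(\nu)$, where $\chi_0$ is smooth, real, even, supported in $1\le|\nu|\le2$, and has integral one.

Let $L=\Lambda a$, with $\Lambda\ge\max\{9,2h_{\max}\}$ to be fixed below. For real $s$ define

$$
f_\omega^s=p_\omega+\frac{2s}{g(\omega)}\operatorname{Re}\big[\chi(\omega/L)e^{-i\theta}\big]\frac{d\theta}{2\pi}.\tag{26}
$$

The perturbation vanishes unless $|\omega|\ge2h_*$, and there $p_\omega\ge\frac12\,d\theta/2\pi$. Also $|\chi(\omega/L)|/g(\omega)\lesssim_\Lambda1$. Thus $f^s_\omega$ is a probability measure when $|s|$ is small in terms of $\Lambda$. Bounding relative entropy by the chi-square divergence gives

$$
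\mathcal H\lesssim s^2\int\frac{|\chi(\omega/L)|^2}{g(\omega)}\,d\omega\lesssim_\Lambda as^2.\tag{27}
$$

**Lemma 4.** *For these data, with constants independent of $\Lambda$,*

$$
|\zeta(t)|\lesssim\frac{|s|L}{(1+Lt)^3},\qquad|\zeta(t)-sL\hat\chi(Lt)|\lesssim|s|L\int_0^t|h|\,dt'.\tag{28}
$$

*If $\rho=0$, then $\zeta(t)=0$ for $Lt\ge3$.*

*Proof.* Put $D_t(\omega)=e^{-i\omega t}(M_t^\omega)'(0)$ and $\tau=Lt$. Integration over $\theta$ in Eq. (15) gives

$$
\zeta(t)=sL\int\chi(\nu)\,e^{i\nu\tau}D_t(L\nu)\,d\nu.
$$

By Eq. (13), $D_t$ is bounded and holomorphic in the upper half-plane. The Schwarz lemma gives $|D_t|\le1$ on the real axis. Since $D_0=1$ and $\partial_tD_t=-\bar hM_t^\omega(0)D_t$, we have $|D_t-1|\le\int_0^t|h|$. This proves the second estimate.

For the first, use a translate of a fixed smooth cutoff to write $\chi=\chi_1+\chi_2$, with $\hat\chi_1$ supported in $(-\infty,\tau-1]$ and $\hat\chi_2$ in $[\tau-2,\infty)$. By Fourier inversion, $\chi_1(\nu)e^{i\nu\tau}$ is holomorphic and $O(|\nu|^{-2})$ in the upper half-plane. Its integral against $D_t(L\nu)$ vanishes by Cauchy's theorem. The remaining integral is at most

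$$
\|\chi_2\|_{L^1}\lesssim\|\hat\chi_2\|_{L^1}+\|\hat\chi_2''\|_{L^1}\lesssim(1+\tau)^{-3}.
$$

If $\hat\chi$ is supported in $[0,1]$, then $\chi_2=0$ for $\tau\ge3$. ∎

The data (26) are invariant under $(\omega,\theta)\mapsto(-\omega,-\theta)$, so $z$ and $y$ are real. Equation (14) becomes

$$
\dot y=F(y)+\Gamma\zeta,\qquad\Gamma=\tfrac12(1-y^2)\Big[J+\tfrac K6(z^2+zy+y^2)\Big].\tag{29}
$$

Let $\Gamma_0\asymp1$ be the value of $\Gamma$ at $z=y=\rho$. Restrict to $|s|\le2d/\Gamma_0$ and put $t_*=\sqrt\Lambda/L$.

By Lemma 4, $\int_0^\infty|\Gamma\zeta|\,dt\le Ad$ for a constant $A$ independent of $\Lambda$. While $|y-\rho|\le2Ad$, Eq. (2) gives $|F(y)|\lesssim a^2d$. The drift therefore contributes $O(d/\sqrt\Lambda)$ up to time $t_*$. For large $\Lambda$, continuity shows that $|y-\rho|\le2Ad$ on all of $[0,t_*]$.

On this interval $|\Gamma-\Gamma_0|\lesssim\Lambda d$ and $\int_0^{t_*}|h|\,dt\lesssim\Lambda^{-1/2}+d$. The two estimates in Eq. (28) then give

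$$
\int_0^{t_*}|\zeta-sL\hat\chi(Lt)|\,dt\lesssim d\int_0^\infty\min\{\Lambda^{-1/2}+d,\,(1+\tau)^{-3}\}\,d\tau\lesssim d\,(\Lambda^{-1/2}+d)^{2/3}.
$$

The integrals of $|\zeta|$ and $|sL\hat\chi(Lt)|$ over $t\ge t_*$ are $O(d/\Lambda)$. Fix $\Lambda$ large and then $d_0$ small. For $d\le d_0$, the measures (26) are nonnegative, their entropy is $O(ad^2)$, and

$$
|y(t_*)-\rho-\Gamma_0s|\le\frac d{10},\qquad\int_{t_*}^\infty|\Gamma\zeta|\,dt\le\frac d{10}.\tag{30}
$$

### B. Completing the transitions

*From incoherence to memory.* Suppose that $r_-\le d_0$, and take $s=2d/\Gamma_0$. Then $y(t_*)>r_-$, and $\zeta=0$ from time $t_*$ on. The OA equation holds exactly after that time, so $z\to r_+$.

If $r_->d_0$, let every $f_\omega$ be harmonic measure seen from $r_+$. Then $z(0)=r_+$ and $\mathcal H=-\ln(1-r_+^2)\lesssim1\lesssim r_-^3$. This completes the proof of Eq. (7).

*From memory to incoherence.* Suppose that $d\le d_0$. The basin of zero may be much narrower than $d$, so we choose $s$ by shooting. By Sec. III A, the limit $y_\infty(s)$ exists and belongs to $\{0,\pm r_-,\pm r_+\}$. We have $y_\infty(0)=r_+$.

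At $s_1=-2d/\Gamma_0$, Eq. (30) gives $y(t_*)\le r_--0.9d$. Between $y(t_*)$ and $r_-$ lies an interval of length $d/4$ on which $F\le0$. One can take $[r_--d/4,r_-]$ if $r_-\ge d/4$, and $[-d/2,-d/4]$ otherwise. The remaining forcing carries $y$ at most $d/10$ into this interval. Hence $y_\infty(s_1)<r_-$, and so $y_\infty(s_1)\le0$.

The set $\{s\in[s_1,0]:y_\infty(s)\le0\}$ is relatively open. To see this, take $s$ in the set. Choose $T$ so that its solution has $y(T)<r_-/3$, and so that $\int_T^\infty|\Gamma\zeta|\,dt<r_-/3$ for every parameter in $[s_1,0]$. Lemma 4 permits this uniform choice. Nearby parameters also have $y(T)<r_-/3$. Their solutions remain below $2r_-/3$ after time $T$, and so have nonpositive limits.

The set $\{y_\infty\ge0\}$ is relatively open by the same argument. Two nonempty open sets that cover an interval must intersect. Some $s\in[s_1,0]$ therefore gives $z\to0$, at entropy $O(r_+d^2)$. This completes the proof of Theorem 1. ∎

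## V. Analytical details of memory retention

### A. Saddle–node line

We prove Theorem 2 by showing that $S+\psi$ almost decides the outcome at time zero. Here $\rho=r_+$, the ratio $C$ is fixed, and constants may depend on $C$. At the fold, $q=(C-6)/(2C)$ and $S'(q)=2C/[3(C-2)]$. By Eq. (3),

$$
\Sigma:=S(r_+^2)-S(r_-^2)\sim\frac{2(C+6)}{3(C-2)}\sqrt{1-J_{\rm SN}/J}.
$$

We must therefore show that $\mathcal B_{m\to0}\sim\Sigma^2/(4\mathcal L)$. It suffices to consider data with $\mathcal H\le\Sigma^2/\mathcal L$.

Fix $0<\epsilon<1/4$. Then choose $\eta>0$ small, and finally take $J$ close to $J_{\rm SN}$. Put $L=h_f+2\eta$. Lemma 3, applied to motion above $r_+$, gives $|y|\le r_++O(\Sigma)$ at all times. Thus $|k|\le h_f+\eta$, and Lemma 2 applies on every interval, with $\mu_L\lesssim\eta$. Define

$$
X(t)=\frac{S(q)+\psi-S(r_-^2)}\Sigma,\qquad\text{so that}\qquad X(0)=1+\frac{\psi(0)}\Sigma.
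$$

*Two forbidden crossings.* We claim that $X$ cannot cross $[\epsilon,2\epsilon]$ downward or $[-2\epsilon,-\epsilon]$ upward. Suppose that it does, and choose a crossing interval $I$ on which $X$ stays in the band.

By Eq. (24), $q=r_-^2+O_\eta(\Sigma)$ on $I$. Hence $G=O_\eta(\Sigma^2)$ there, and $V$ changes by $O_\eta(\Sigma^3)$. Equation (21) gives $\|\dot y\|_{L^2(I)}=O_\eta(\Sigma)$.

Whenever $|\psi|<\epsilon\Sigma$, we have $r_-^2<q<r_+^2$ in the first band and $q<r_-^2$ in the second. At those times $G$ opposes the crossing. By Eq. (24), the other times have total length $O_{\eta,\epsilon}(1)$. Equation (25) now yields

$$
\epsilon\Sigma\le O(\sqrt\eta\,\Sigma)+O_{\eta,\epsilon}(\Sigma^2).
$$

The first constant does not depend on $\eta$. The inequality fails for small $\eta$ and then small $\Sigma$, which proves the claim.

If $X(0)\ge2\epsilon$, then $X>\epsilon$ at all times. It follows that $|z|\ge r_--O_\eta(\Sigma)>r_-/2$, and no transition occurs.

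If $X(0)\le-2\epsilon$, then $X<-\epsilon$ at all times. Since $\psi$ is square integrable, it tends to zero along a sequence of times. The limit of $q$ is therefore smaller than $r_-^2$, so it is zero and the transition occurs.

*Cost of the initial displacement.* By Eq. (23),

$$
\psi(0)=\int_{|\omega|>L}g\,(f_\omega-p_\omega)(\ell_\omega)\,d\omega,\qquad\ell_\omega=\ln\Big(1-\frac{h_*\sin\theta}\omega\Big),
$$

where $|\ell_\omega|=O_\eta(1)$. Up to an additive constant, $\ell_\omega$ is minus the logarithm of the density of $p_\omega$. Under the substitution (4) it becomes $-\ln|1+\bar\alpha u|^2$ plus a constant. Its variance is therefore $2\operatorname{Li}_2(|\alpha|^2)$. Put

$$
\mathcal L_\eta=\int_{|\omega|>L}g\operatorname{Li}_2(|\alpha|^2)\,d\omega.
$$

Equation (16) gives $-\lambda\psi(0)\le\mathcal H+\lambda^2\mathcal L_\eta+O_\eta(\lambda^3)$ for small $\lambda>0$. A transition requires $-\psi(0)>(1-2\epsilon)\Sigma$. Taking $\lambda=(1-2\epsilon)\Sigma/(2\mathcal L_\eta)$ shows that it costs

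$$
\mathcal H\ge\frac{(1-2\epsilon)^2\Sigma^2}{4\mathcal L_\eta}-O_\eta(\Sigma^3).
$$

Conversely, take $f_\omega\propto e^{-\lambda\ell_\omega}p_\omega$ for $|\omega|>L$, and $f_\omega=p_\omega$ otherwise. Then $\psi(0)=-2\lambda\mathcal L_\eta+O_\eta(\lambda^2)$ and $\mathcal H=\lambda^2\mathcal L_\eta+O_\eta(\lambda^3)$. Choosing $\lambda$ so that $X(0)=-2\epsilon$ gives

$$
\mathcal H=\frac{(1+2\epsilon)^2\Sigma^2}{4\mathcal L_\eta}+O_\eta(\Sigma^3).
$$

The substitution $|\omega|=h_*(1+u^2)/(2u)$, with $u=|\alpha|$, shows that $\mathcal L_\eta\to\mathcal L$ as $J\downarrow J_{\rm SN}$ and then $\eta\downarrow0$. In particular the tilted data satisfy $\mathcal H\le\Sigma^2/\mathcal L$, so they do make the transition. Letting $\epsilon\downarrow0$ last proves Theorem 2. ∎

### B. Strong four-body coupling

An invariant-arc argument of the kind used for partial locking [15,16] shows that the retention barrier can be infinite. Take a point of the bistable strip with $K\ge240$. Since $F(0.63)>0$, we have $r_-<0.63<r_+$ and $h_*>K(0.63)^3/6>10$.

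For large $N$, the oscillators with $|\omega_j|\le5$ form a fraction larger than $0.874$ of the network. In the memory state they start inside an arc of length $\pi/3$. While they lie in such an arc, with center $\varphi$,

$$
\operatorname{Re}(ze^{-i\varphi})\ge0.874\cos(\pi/6)-0.126>0.63,\qquad\operatorname{Re}(he^{-i\varphi})>10,
$$

whatever the other phases are. If two of them occupy the ends of the arc, their separation has derivative at most $10-\operatorname{Re}(he^{-i\varphi})<0$. Their spread therefore never reaches $\pi/3$. Thus $|z|>r_-$ for all time, and $\mathcal B_{m\to0}=\infty$.

## Conclusions

For one stored pattern, replacing thermal noise by Lorentzian frequency disorder lowers all three barrier exponents of the $J$–$K$ Kuramoto memory. Near the onset of bistability, the cubic law of Ref. [1] becomes a $3/2$-power law, and the pulses of Sec. IV show that this exponent is optimal. Near the fold, the retention barrier is linear in the distance to the fold, with the constant in Eq. (9). The scale at which $Nr_-^3$ is of order one also matches the $N^{-1/3}$ overlap observed numerically in the critical pairwise model [17], although our limits do not address that regime.

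These results assume independent initial phases and take $N\to\infty$ before $T\to\infty$. At fixed $N$, correlations may develop over times that grow with $N$, so a mean lifetime $e^{N\mathcal B}$ does not follow. The leading constant in Eq. (7), the coupling at which retention becomes permanent, and the barriers with several stored patterns remain open.
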